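# A golden-ratio threshold for data sharpening in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpening the explanatory variable moves each design point to a local mean, with bandwidth $h_x$, before the responses are smoothed with bandwidth $h_y$. In this article we ask which ratios $h_x/h_y$ keep the resulting Nadaraya–Watson estimator stable on every design. For the Gaussian kernel, in any fixed dimension, the answer is $h_x/h_y\le\varphi^{-5/2}\approx0.3003$, where $\varphi$ is the golden ratio. In this range the smoother matrix has uniformly bounded norm, and under the usual bandwidth conditions the estimator is universally consistent for squared error at the design points. At every larger fixed ratio both properties fail. There we find the exact polynomial growth exponent of the worst-case norm, the worst-case risk exponent for Lipschitz functions and power-law bandwidths, and the critical number of response moments for consistency. For equal bandwidths this number is approximately $3.70$.

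## 1. Introduction

Data sharpening tries to improve a simple estimator by altering its input. For regression it was introduced by Choi et al. (2000), one of whose strategies moves the design points towards regions of high design density and then applies the Nadaraya–Watson estimator. Yao and Lee (2009) gave the two stages separate bandwidths $h_x$ and $h_y$, and proved that unbiased risk estimation selects them in an asymptotically optimal way. Following Li (1987), they assume that the largest singular value of the smoother matrix is bounded, and they require this for any sequence of design points. Such bounds also enter later work on risk estimation (e.g., Cauchois et al., 2021).

For ordinary kernel smoothing the bound follows from a covering argument. The same argument underlies the universal consistency theorems of Devroye and Wagner (1980) and Spiegelman and Sacks (1980), which build on Stone (1977). It does not apply after sharpening, because the fit is evaluated at the original points while the data have moved away from them. It is thus natural to ask how large $h_x$ may be, relative to $h_y$, before the design-free guarantees of kernel regression are lost.

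We answer this question for the Gaussian kernel. The critical ratio is

$$\rho_*=\varphi^{-5/2}\approx0.3003,\qquad \varphi=(1+\sqrt5)/2,$$

in every dimension, and it belongs to the stable range. Above it, a single explicit exponent governs the worst-case singular value, the worst-case variance, and the moments needed for consistency. In particular, the original choice $h_x=h_y$ is unstable. Throughout, loss is measured at the design points, as in Yao and Lee (2009).

The sharpening step is one iteration of the mean shift algorithm (Fukunaga and Hostetler, 1975). The work closest to our main inequality is that of Xiang and Chen (2016), who compare a distribution before and after this step for smooth densities and small bandwidths. Recent work on sharpened regression, such as Du et al. (2026), concerns repeated sharpening of the response and also assumes a smooth design density. Our inequality (Lemma 2) compares the moved and unmoved samples for an arbitrary configuration of points. We know of no earlier design-free result of this kind. The covering bound in Lemma 1 and the approximation scheme in the proof of Theorem 3 are classical.

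Section 2 defines the estimators. Section 3 locates the threshold, Section 4 derives its statistical consequences, and Section 5 lists numerical values. Section 6 concludes, and all proofs are in Appendix A.

## 2. Data-sharpening estimators

Let $X_1,\dots,X_n\in\mathbb R^d$ be design points, with ties allowed, and let $Y_1,\dots,Y_n$ be the responses. The dimension $d$ is fixed and the bandwidths are nonrandom. Except in Proposition 1, the kernel is $K(u)=e^{-|u|^2/2}$. Put

$$W_{ij}(h)=\frac{K\{(X_j-X_i)/h\}}{\sum_kK\{(X_k-X_i)/h\}},\qquad \widehat X_i=\sum_jW_{ij}(h_x)X_j,$$

$$\widetilde W_{ij}=\frac{K\{(\widehat X_j-X_i)/h_y\}}{\sum_kK\{(\widehat X_k-X_i)/h_y\}},$$

and write $W=W(h_y)$. For a sharpening parameter $0\le\alpha\le1$, the $X$-only, $Y$-only and $X$-and-$Y$ estimators of Yao and Lee (2009) have the smoother matrices

$$M_X=\widetilde W,\qquad M_Y=(1+\alpha)W-\alpha W^2,\qquad M=(1+\alpha)\widetilde W-\alpha\widetilde WW.$$

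Note that $M=M_X$ when $\alpha=0$. The largest singular value of a matrix $A$ is denoted by $\lambda_A$.

Let $g$ be the regression function, and let $\boldsymbol g$ and $\boldsymbol Y$ be the vectors with entries $g(X_i)$ and $Y_i$. The loss and risk of the $X$-only estimator are

$$L_X=n^{-1}\|M_X\boldsymbol Y-\boldsymbol g\|^2,\qquad R_X=E(L_X\mid X_1,\dots,X_n).$$

## 3. The critical bandwidth ratio

For $\rho>\rho_*$ define

$$s_0=0,\qquad s_1=1,\qquad s_{k+1}^2=s_k^2+\frac{(s_k-s_{k-1})^2}{\rho^2}.\tag{1}$$

By Lemma 3 below, $s_k$ increases to a finite limit $s_\infty$. We set

$$\gamma=\gamma(\rho)=s_\infty^{-2}\in(0,1).$$

**Theorem 1.** *Let $K$ be Gaussian.*

*(a) There is a constant $C_d$, depending only on $d$, such that for every $n$, every design and every $\alpha\in[0,1]$, we have $\lambda_{M_Y}\le C_d$, and*

$$\lambda_{M_X}\le C_d,\quad\lambda_M\le C_d\qquad\text{whenever }h_x\le\rho_*h_y.$$

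*(b) If $h_x=\rho h_y$ with $\rho>\rho_*$ fixed, then uniformly in $\alpha\in[0,1]$,*

$$\sup_{X_1,\dots,X_n\in\mathbb R^d}\lambda_M=n^{\gamma/2+o(1)}.$$

*In particular this holds for $M_X$.*

The following informal picture explains (1). Take $h_y=1$ and $T$ large, and put a cluster of about $\exp(T^2s_{k+1}^2/2)$ points at each position $Ts_k$. By (1), each cluster is just heavy enough to pull its predecessor onto itself. After its own move, it is just far enough away to be invisible from the origin. If the chain ends at a finite position, the origin is left empty, and one stray observation moving into the gap determines the fit for the whole first cluster.

The chain can instead run away geometrically, with ratio $t>1$, when $\rho^2=(t-1)/\{t^2(t+1)\}$. The right-hand side is largest at $t=\varphi$, where it equals $\varphi^{-5}$. The main work is to prove that no design, in any dimension, is worse than this chain.

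Conditions (A1), (A1\*) and (A1†) of Yao and Lee (2009) require $\lambda_{M_X}$, $\lambda_{M_Y}$ and $\lambda_M$, respectively, to stay bounded over the tuning grid as $n\to\infty$.

**Corollary 1.** *Let $K$ be Gaussian. Condition (A1\*) always holds. Conditions (A1) and (A1†) hold for every design if all grid points satisfy $h_x\le\rho_*h_y$. Suppose instead that the $n$th grid contains $(h_x,h_y)=(\rho h_n,h_n)$, where $\rho>\rho_*$ is fixed and $h_n\to0$. Then there is a density on $[0,1]^d$ for which (A1) and (A1†) fail for almost every i.i.d. sequence of design points.*

Thus on the stable range the singular value assumption can be deleted from their optimality theorem. Their simulations use the Epanechnikov kernel, for which the threshold is elementary and again excludes equal bandwidths.

**Proposition 1.** *Let $K(u)=(1-|u|^2)_+$, with the convention $0/0=0$, and let $h_x=\rho h_y$. Then $\lambda_{M_X}$ is bounded over all sample sizes and designs if and only if $\rho<1$.*

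## 4. Risk and consistency

We first consider smooth regression functions. Suppose that $Y_i=g(X_i)+\varepsilon_i$, where the errors are independent of each other and of the design, with mean zero and fixed variance $\sigma^2>0$. Let $\mathcal R_n$ be the supremum of $R_X$ over all designs in $[0,1]^d$ and all $1$-Lipschitz functions $g$.

**Theorem 2.** *Let $K$ be Gaussian.*

*(a) If $h_x\le\rho_*h_y$ and $h_y\le1$, then $\mathcal R_n\le C_d\{h_y^2+\sigma^2/(nh_y^d)\}$.*

*(b) If $h_x=\rho h_y$ with $\rho>\rho_*$ fixed, and $h_y=n^{-\beta}$ with $0<\beta<1/d$, then*

$$\mathcal R_n=n^{-\min\{2\beta,\ (1-\gamma)(1-\beta d)\}+o(1)}.$$

Part (a) yields the usual rate $n^{-2/(2+d)}$. In part (b) the best choice of $\beta$ yields only the exponent $2(1-\gamma)/\{2+d(1-\gamma)\}$. The proof shows that the deterioration comes entirely from the variance.

Next let $(X_i,Y_i)$ be i.i.d. with an arbitrary joint distribution, and let $g(x)=E(Y\mid X=x)$. For $\rho>\rho_*$ define

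$$p_*=\frac{2}{1-\gamma}>2.$$

**Theorem 3.** *Let $K$ be Gaussian, and let $h_y\to0$ and $nh_y^d\to\infty$.*

*(a) If $h_x\le\rho_*h_y$, then $EL_X\to0$ for every distribution with $EY^2<\infty$.*

*(b) If $h_x=\rho h_y$ with $\rho>\rho_*$ fixed, then $EL_X\to0$ for every distribution with $E|Y|^p<\infty$ for some $p>p_*$.*

*(c) With $h_x$ as in (b), let $2\le p<p_*$. There are a design density on $[0,1]^d$ and a function $g$ with $E|g(X)|^p=1$, both depending on the bandwidth sequence, such that $\limsup_nEL_X=\infty$. This holds even when $Y=g(X)$.*

Hence, for a fixed ratio, the $X$-only estimator is universally consistent in this loss if and only if $h_x/h_y\le\varphi^{-5/2}$.

## 5. Numerical values

Table 1 evaluates (1) at several ratios. The exponents are small just above the threshold but substantial at equal bandwidths.

**Table 1.** Constants in Theorems 1–3, rounded. The last row is the best risk exponent in Theorem 2 when $d=1$.

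| $\rho$ | 0.4 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\gamma$ | 0.006 | 0.056 | 0.460 | 0.798 |
| Singular value exponent $\gamma/2$ | 0.003 | 0.028 | 0.230 | 0.399 |
| Critical moment $p_*$ | 2.01 | 2.12 | 3.70 | 9.89 |
| Risk exponent | 0.664 | 0.641 | 0.425 | 0.184 |

With equal bandwidths, four moments of the response guarantee consistency and three do not. The worst-case Lipschitz risk in one dimension decays at about $n^{-0.425}$ rather than $n^{-2/3}$.

## 6. Conclusion

We have determined when Gaussian sharpening of the explanatory variable preserves the design-free properties of kernel regression, and the exponents by which they fail otherwise. The unfavourable designs are highly nonuniform, so there is no conflict with the bias reduction known for smooth positive densities.

The proofs also suggest a safeguard. If each displacement is truncated so that $|\widehat X_i-X_i|\le Ah_y$, then part (a) of each theorem holds for every $h_x$, with constants depending also on $A$; see the remark after Lemma 5. The case $A=0$ is the unsharpened estimator.

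We have not settled the endpoint $p=p_*$ in Theorem 3, or the corresponding consistency question for integrated loss. Nor does Corollary 1 assert that unbiased risk estimation fails above the threshold; it concerns only the hypothesis of the existing optimality theorem.

## Appendix A. Proofs

In the lemmas we rescale so that $h_y=1$, and we write $h=h_x$ and $P_{ij}=W_{ij}(h)$. For $a>0$ and $z\in\mathbb R^d$ define

$$D_a(z)=\sum_je^{-a|X_j-z|^2/2},\qquad\widetilde D(z)=\sum_je^{-|\widehat X_j-z|^2/2}.$$

The positive constants $c$ and $C$ never depend on $n$ or on the design.

**Lemma 1.** *For $a,b>0$ and $z\in\mathbb R^d$,*

$$\sum_i\frac{e^{-b|X_i-z|^2/2}}{D_a(X_i)}\le C,$$

*where $C$ depends only on $d$ and $b/a$.*

*Proof.* Tile $\mathbb R^d$ by cubes $Q$ of diameter $a^{-1/2}$. If the cube containing $X_i$ holds $m$ design points, then $D_a(X_i)\ge e^{-1/2}m$. The sum is therefore at most $e^{1/2}\sum_Q\sup_{x\in Q}e^{-b|x-z|^2/2}$, which is bounded as claimed. □

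Let $\kappa$ be the constant for $b=a$. Jensen's inequality and Lemma 1 give

$$\sum_ie^{|\widehat X_i-X_i|^2/(4h^2)}\le\sum_j\sum_i\frac{e^{-|X_i-X_j|^2/(4h^2)}}{D_{1/h^2}(X_i)}\le C_dn.\tag{2}$$

**Lemma 2.** *Let $h\le\rho$, $a,b>0$ and $0<\theta<1$, and suppose that*

$$(1-\theta+\theta b)\left(\frac1a+\frac{\rho^2}\theta\right)\le1.\tag{3}$$

*Then $D_a(z)\le\widetilde D(z)^{1-\theta}\{\kappa D_b(z)\}^\theta$ for every design and every $z$.*

*Proof.* By translation take $z=0$. Put $\tau=\theta/(\theta+ah^2)$. Completing the square and using (3),

$$a|x|^2+\frac\theta{h^2}|x-y|^2=\frac{|y|^2}{1/a+h^2/\theta}+\Big(a+\frac\theta{h^2}\Big)|x-\tau y|^2\ge(1-\theta+\theta b)|y|^2+\frac\theta{h^2}|x-\tau y|^2.$$

Taking $x=X_i$ and $y=X_j$ gives $-a|X_i|^2/2\le-(1-\theta)|X_j|^2/2+\theta v_{ij}$, where

$$v_{ij}=-\frac{b|X_j|^2}2+\frac{|X_i-X_j|^2}{2h^2}-\frac{|X_i-\tau X_j|^2}{2h^2}.$$

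Average over $j$ with weights $P_{ij}$. By Jensen's inequality, $\sum_jP_{ij}|X_j|^2\ge|\widehat X_i|^2$ and $\sum_jP_{ij}v_{ij}\le\log S_i$, where

$$S_i=\sum_jP_{ij}e^{v_{ij}}=\sum_je^{-b|X_j|^2/2}\,\frac{e^{-|X_i-\tau X_j|^2/(2h^2)}}{D_{1/h^2}(X_i)}.$$

Thus $e^{-a|X_i|^2/2}\le(e^{-|\widehat X_i|^2/2})^{1-\theta}S_i^\theta$. Sum over $i$ and apply Hölder's inequality. Lemma 1 gives $\sum_iS_i\le\kappa D_b(0)$, which completes the proof. □

For $\rho>\rho_*$ write $r_k=s_k-s_{k-1}>0$, so that (1) becomes

$$r_{k+1}(s_k+s_{k+1})=r_k^2/\rho^2.\tag{4}$$

**Lemma 3.** *If $\rho>\rho_*$, then $r_{k+1}/r_k\to0$ and $s_\infty<\infty$.*

*Proof.* The ratios $t_k=s_{k+1}/s_k$ satisfy $t_{k+1}=\psi(t_k)$, where $\psi(t)^2=1+(1-1/t)^2/\rho^2$. For $t>1$, the inequality $\psi(t)<t$ is equivalent to

$$\frac{t-1}{t^2(t+1)}<\rho^2.$$

The derivative of the left side has the sign of $1+t-t^2$, so its maximum is attained at $\varphi$ and equals $\varphi^{-5}$. Hence $1<\psi(t)<t$ for all $t>1$, and $t_k\downarrow1$. By (4), $r_{k+1}/r_k\le(1-1/t_{k-1})/\rho^2\to0$. Therefore $\sum r_k<\infty$. □

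Call $\theta\in[0,1)$ *admissible for $\rho$* if there are $a,b,C>0$ such that

$$D_a(z)\le C\,\widetilde D(z)^{1-\theta}D_b(z)^\theta\tag{5}$$

for all designs, all $z$ and all $h\le\rho$.

**Lemma 4.** *The value $0$ is admissible for $\rho_*$. For $\rho>\rho_*$ there are admissible values arbitrarily close to $\gamma$.*

*Proof.* For $\rho=\rho_*$ take $a=b=\varphi^2$ and $\theta=\varphi^{-2}$ in Lemma 2. The two factors in (3) are $\varphi$ and $\varphi^{-2}+\varphi^{-3}=\varphi^{-1}$, so (3) holds. Cancelling $D_{\varphi^2}^\theta$ gives $D_{\varphi^2}\le\kappa^{1/\varphi}\widetilde D$, which is the first claim.

Now let $\rho>\rho_*$ and put $B_k=s_{k+1}r_{k+1}/(s_kr_k)$ for $k\ge1$. Fix $N$, set $a_N=B_N$, and define backwards

$$\frac1{\theta_k}=1-a_{k+1}+\frac{r_{k+1}}{\rho^2s_{k+1}}\quad(0\le k<N),\qquad a_k=\frac{\theta_kr_{k+1}}{\rho^2s_k}\quad(1\le k<N).$$

We show by backward induction that $0<\theta_k<1$ and $0<a_k\le B_k$. By (4),

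$$\frac{r_{k+1}}{\rho^2s_{k+1}}=B_{k+1}+\frac{r_{k+2}}{r_{k+1}}.$$

So $a_{k+1}\le B_{k+1}$ implies $1/\theta_k\ge(s_{k+2}-s_k)/r_{k+1}>1$. For $k\ge1$, apply the identity

$$v^2(w-u)^2-(v^2-u^2)(w^2-v^2)=(v^2-uw)^2$$

with $(u,v,w)=(s_k,s_{k+1},s_{k+2})$. By (1) it gives $r_kr_{k+1}/\rho^2\le s_{k+1}(s_{k+2}-s_k)$. Therefore

$$0<a_k\le\frac{r_{k+1}^2}{\rho^2s_k(s_{k+2}-s_k)}\le B_k,$$

which completes the induction.

For $1\le k<N$, the triple $(a,b,\theta)=(a_k,a_{k+1},\theta_k)$ satisfies (3) with equality, because

$$1-\theta_k+\theta_ka_{k+1}=\frac{\theta_kr_{k+1}}{\rho^2s_{k+1}},\qquad\frac1{a_k}+\frac{\rho^2}{\theta_k}=\frac{\rho^2s_{k+1}}{\theta_kr_{k+1}}.$$

For any $\theta_0'\in(\theta_0,1)$ we have $\rho^2(1/\theta_0'-1+a_1)<1$. Hence $(a_0,a_1,\theta_0')$ satisfies (3) for sufficiently large $a_0$. Applying Lemma 2 successively to these $N$ triples shows that $\theta_0'\theta_1\cdots\theta_{N-1}$ is admissible.

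It remains to evaluate the product. Put $E_0=1$ and $E_k=s_{k+1}^2-a_ks_k^2$ for $k\ge1$. From (1) and the definition of $\theta_k$,

$$\theta_kE_{k+1}=s_{k+1}^2-\theta_kr_{k+1}s_k/\rho^2=E_k.$$

Thus $\theta_0\cdots\theta_{N-1}=(s_{N+1}^2-B_Ns_N^2)^{-1}$. By Lemma 3 this tends to $\gamma$ as $N\to\infty$. □

**Lemma 5.** *Let $\theta$ be admissible for $\rho$, let $h\le\rho$, and put $q=2/(1-\theta)$. Let $\nu$ be the number of unit lattice cubes containing a design point. Then, for all real $f_1,\dots,f_n$,*

$$\frac1n\sum_{i,j}\widetilde W_{ij}f_j^2\le C\Big(\frac1n\sum_j|f_j|^q\Big)^{2/q},\tag{6}$$

$$\frac1n\sum_{i,j}\widetilde W_{ij}|X_i-X_j|^2\le C,\tag{7}$$

$$\frac1n\sum_{i,j}\widetilde W_{ij}^2\le C(\nu/n)^{1-\theta}.\tag{8}$$

*Proof.* Lemma 1 gives $\sum_iD_b(X_i)/D_a(X_i)\le Cn$. By (5),

$$\widetilde D^{-(1-\theta)}\le C(D_b/D_a)^\theta D_a^{-(1-\theta)}.$$

Hölder's inequality therefore yields, for any $w_i\ge0$,

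$$\sum_i\left\{\frac{w_i}{\widetilde D(X_i)}\right\}^{1-\theta}\le Cn^\theta\left\{\sum_i\frac{w_i}{D_a(X_i)}\right\}^{1-\theta}.\tag{9}$$

Write $K_{ij}=e^{-|\widehat X_j-X_i|^2/2}$. For any real array $f_{ij}$, take $w_i=\sum_jK_{ij}|f_{ij}|^q$. Jensen's inequality gives $\sum_j\widetilde W_{ij}f_{ij}^2\le\{w_i/\widetilde D(X_i)\}^{1-\theta}$, and Lemma 1 gives $\sum_iK_{ij}^{1/2}/D_a(X_i)\le C$. So (9) implies

$$\frac1n\sum_{i,j}\widetilde W_{ij}f_{ij}^2\le C\Big(\frac1n\sum_j\max_iK_{ij}^{1/2}|f_{ij}|^q\Big)^{2/q}.$$

The choice $f_{ij}=f_j$ proves (6). For $f_{ij}=|X_i-X_j|$, the maximum is at most $C(1+|\widehat X_j-X_j|^q)$, so (7) follows from (2).

Finally,

$$\sum_j\widetilde W_{ij}^2\le\min\{1,1/\widetilde D(X_i)\}\le\widetilde D(X_i)^{-(1-\theta)}.$$

The tiling argument of Lemma 1 gives $\sum_i1/D_a(X_i)\le C\nu$. Now (9) with $w_i=1$ proves (8). □

*Remark.* If all displacements are at most $A$, then $|\widehat X_j-z|^2\le2|X_j-z|^2+2A^2$, so $\widetilde D\ge e^{-A^2}D_2$. This is (5) with $\theta=0$, and the bound on the displacements replaces (2) in the proof of (7). Lemma 5 then holds with $\theta=0$. This is all that the proofs of the parts (a) below use about $\widehat X$.

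The next lemma supplies the lower bounds that involve $\gamma$. We identify a real number with the corresponding point on the first coordinate axis.

**Lemma 6.** *Let $h=\rho>\rho_*$ and $0\le\gamma'<\gamma$, and put $C_0=5(1+\rho)$. There exist $N$, $T_0$, positions $x_{-1}<x_0=0<\dots<x_N$, and numbers $0=u_{-1}<u_0<\dots<u_N$ with $u_0/u_N>\gamma'$, having the following property.*

*Let $T\ge T_0$ and $m\ge1$. Suppose that the design contains disjoint groups $G_{-1},\dots,G_N$ such that*

- *every point of $G_k$ is within distance $1$ of $Tx_k$;*
- *$\frac12me^{T^2u_k/2}\le|G_k|\le2me^{T^2u_k/2}$;*
- *every other design point is at distance at least $\Delta=C_0\sqrt{\log(n/m)}$ from all points in the groups.*

*Then, for all $i\in G_0$ and $\alpha\in[0,1]$,*

$$\sum_{j\in G_{-1}}\widetilde W_{ij}\ge\frac34,\qquad\sum_{j\in G_{-1}}M_{ij}\ge\frac12.\tag{10}$$

*Proof.* Put $r_0=\rho/2$ and $x_{-1}=-r_0$. For $0\le k\le N$ put

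$$x_k=s_k,\qquad u_k=s_{k+1}^2-2r_N^2/\rho^2-(N-k)\eta.$$

Choose $N$ large, and then $\eta>0$ small, so that

$$u_0>\max(1/4,\ \gamma's_\infty^2),\qquad N\eta<2r_kr_{k+1}/\rho^2\quad(0\le k<N).$$

Then $u_0-u_{-1}>r_0^2/\rho^2$, and $u_k-u_{k-1}=r_k^2/\rho^2+\eta$ for $k\ge1$. Also $u_N<s_N^2$, so $u_0/u_N>\gamma'$. Writing $k^+=\min(k+1,N)$, we have

$$u_k<x_{k^+}^2\qquad(0\le k\le N).\tag{11}$$

We claim that $F_k(l)=u_l-(x_l-x_k)^2/\rho^2$ has its unique maximum at $l=k^+$. This is clear for $k=N$, so let $k<N$. For $l\le k$ we have $F_k(l)\le u_k<F_k(k+1)$. For $l\ge k+2$, expanding the square gives

$$F_k(l)-F_k(k+1)\le N\eta-2r_{k+1}r_{k+2}/\rho^2<0.$$

This proves the claim.

Now let $T\to\infty$. All estimates below are uniform in $m$, $n$ and the design. Since $n/m\ge e^{T^2u_N/2}/2$, we have $n/m\to\infty$ and $T=O(\sqrt{\log(n/m)})$.

Let $i\in G_k$. The group $G_l$ contributes $m\exp\{T^2F_k(l)/2+O(T)\}$ to $D_{1/\rho^2}(X_i)$. Hence the groups other than $G_{k^+}$ receive total $P$-weight at most $e^{-cT^2}$. Since $D_{1/\rho^2}(X_i)\ge cm$, the points outside the groups satisfy

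$$\sum_{j\text{ outside}}P_{ij}|X_j-Tx_{k^+}|\le C(n/m)(1+T)e^{-\Delta^2/(4\rho^2)}=o(1).$$

Consequently $|\widehat X_i-Tx_{k^+}|\le2$ for large $T$.

Next fix $i\in G_0$ and consider the contributions to $\widetilde D(X_i)$.

- The group $G_{-1}$ contributes at least $e^{-9/2}m/2$.
- For $k\ge0$, the group $G_k$ contributes at most $m\exp\{T^2(u_k-x_{k^+}^2)/2+O(T)\}$, which is $o(m)$ by (11).
- The outside points that move by less than $\Delta/2$ contribute at most $ne^{-\Delta^2/8}=o(m)$.
- By (2), at most $Cne^{-\Delta^2/(16\rho^2)}=o(m)$ outside points move by $\Delta/2$ or more, and each contributes at most $1$.

This proves the first inequality in (10). The second follows because $\widetilde WW$ is a stochastic matrix and $\frac34(1+\alpha)-\alpha\ge\frac12$. □

**Proof of Theorem 1.** The matrix $W$ is stochastic, and its column sums are at most $\kappa$ by Lemma 1. By Jensen's inequality, $\lambda_W^2\le\kappa$. This bounds $\lambda_{M_Y}$ and gives $\lambda_M\le(2+\sqrt\kappa)\lambda_{M_X}$. If $\theta$ is admissible, then (6) and $q\ge2$ give

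$$\|\widetilde Wf\|^2\le\sum_{i,j}\widetilde W_{ij}f_j^2\le Cn^\theta\|f\|^2.$$

Lemma 4 now proves (a) and the upper bound in (b).

For the lower bound, use Lemma 6 with $m=1$ and $e^{T^2u_N/2}=n/(2N+4)$. Put $\lceil e^{T^2u_k/2}\rceil$ points at $Tx_k$. This uses at most $n$ points; put the rest far away. The group $G_{-1}$ is a single point, and by (10) its column of $M$ has at least $cn^{\gamma'}$ entries that are at least $1/2$. Hence $\lambda_M^2\ge cn^{\gamma'}$. Let $\gamma'\uparrow\gamma$. □

**Proof of Theorem 2.** We have

$$R_X=\frac1n\|\widetilde W\boldsymbol g-\boldsymbol g\|^2+\frac{\sigma^2}n\sum_{i,j}\widetilde W_{ij}^2.$$

In the original scale, (7) bounds the first term by $Ch_y^2$. Since $\nu\le Ch_y^{-d}$, (8) bounds the second by $C\sigma^2(nh_y^d)^{-(1-\theta)}$. Lemma 4 gives both upper bounds.

For the lower bound on the bias, put $\lfloor n/2\rfloor$ points at $0$ and the rest at $h_y$, and let $g$ be the first coordinate. The sharpened points lie on the segment joining the two sites. Each row of $\widetilde W$ therefore gives weight at least $e^{-1/2}/3$ to the other site, and $\mathcal R_n\ge ch_y^2$.

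For the lower bound on the variance, take the configuration in the proof of Theorem 1 with $n/J$ in place of $n$, and scale it by $h_y$. Its diameter is $O(h_y\sqrt{\log n})$. We can therefore place $J\asymp(h_y\sqrt{\log n})^{-d}$ copies in $[0,1]^d$, together with one site for the unused points, at mutual distances at least $C_0h_y\sqrt{\log n}$. Lemma 6 applies to each copy with $m=1$, so

$$\frac1n\sum_{i,j}\widetilde W_{ij}^2\ge\frac{cJ}n\Big(\frac nJ\Big)^{\gamma'}=n^{-(1-\gamma')(1-\beta d)+o(1)}.$$

Let $\gamma'\uparrow\gamma$. □

**Proof of Theorem 3.** For (a) and (b), Lemma 4 provides an admissible $\theta$ such that $E|Y|^q<\infty$, where $q=2/(1-\theta)$. Let $\mu$ be the law of $X$ and let $v(x)=\operatorname{Var}(Y\mid X=x)$. Both $g$ and $v^{1/2}$ belong to $L^q(\mu)$, and

$$EL_X=E\,\frac1n\|\widetilde W\boldsymbol g-\boldsymbol g\|^2+E\,\frac1n\sum_{i,j}\widetilde W_{ij}^2v(X_j).$$

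By (6) and Jensen's inequality, every $f\in L^q(\mu)$ satisfies

$$E\,\frac1n\sum_{i,j}\widetilde W_{ij}f(X_j)^2\le C\|f\|_{L^q(\mu)}^2.\tag{12}$$

Let $g_0$ be a bounded Lipschitz function. By (7) and (12), the bias term is at most $C\|g-g_0\|_{L^q(\mu)}^2+O(h_y^2)$. Such functions are dense in $L^q(\mu)$, so the bias term tends to zero.

By (8) and (12), for each $A>0$ the variance term is at most

$$CA\,(E\nu/n)^{1-\theta}+C\|v^{1/2}1_{\{v>A\}}\|_{L^q(\mu)}^2,$$

where $\nu$ now counts occupied cubes of side $h_y$. For every $r>0$,

$$E\nu\le C(1+r/h_y)^d+nP(|X|>r).$$

Hence $E\nu/n\to0$. Letting $n\to\infty$ and then $A\to\infty$ proves (a) and (b).

For (c), choose $\gamma'\in(1-2/p,\gamma)$ and apply Lemma 6. Enlarge $T_0$ so that the unit balls about the points $Tx_k$ are disjoint for $T\ge T_0$. For $l\ge1$ put

$$T_l=T_0+l,\qquad Z_l=\sum_{k=-1}^Ne^{T_l^2u_k/2},\qquad\pi_l=2^{-l}/Z_l.$$

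Take disjoint open balls $Q_l\subset[0,1]^d$ with centres $z_l$. Since $h_y\to0$, we can choose increasing sample sizes $n_l\ge l/\pi_l$, with corresponding bandwidths $h_l$, that have the following property. The balls $B_{lk}$ of radius $h_l$ about $z_l+h_lT_lx_k$ lie in $Q_l$, and so do their neighbourhoods of width $C_0h_l\sqrt{\log(1/\pi_l)}$.

Let $\mu$ spread mass $\pi_le^{T_l^2u_k/2}$ uniformly over each $B_{lk}$. The total mass is $\sum_l2^{-l}=1$. Let $g=Z_l^{1/p}$ on $B_{l,-1}$ for each $l$, and $g=0$ elsewhere. Then $Eg(X)^p=\sum_l\pi_lZ_l=1$.

Take $n=n_l$ and $m=n_l\pi_l\ge l$, and let $G_k$ consist of the sample points in $B_{lk}$. By Chebyshev's inequality, after translation and scaling the hypotheses of Lemma 6 hold on an event $\Omega_l$ of probability at least $1-4(N+2)/l$. On $\Omega_l$, since $g\ge0$, (10) gives $(\widetilde W\boldsymbol g)_i\ge\frac34Z_l^{1/p}$ for $i\in G_0$, whereas $g(X_i)=0$. Thus

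$$R_X\ge c\,\pi_le^{T_l^2u_0/2}Z_l^{2/p}\ge c\,2^{-l}Z_l^{\gamma'+2/p-1}.$$

The exponent of $Z_l$ is positive and $\log Z_l\ge cl^2$, so this bound tends to infinity. □

**Proof of Corollary 1.** The positive statements follow from Theorem 1(a). For the last statement, use the density just constructed, which required only $h_y\to0$. On $\Omega_l$, applying $M$ to the indicator vector of $G_{-1}$ gives

$$\lambda_M^2\ge\frac{|G_0|}{4|G_{-1}|}\ge\frac{e^{T_l^2u_0/2}}{16}$$

for every $\alpha\in[0,1]$. Since $P(\Omega_l)\to1$, almost surely infinitely many of these events occur. □

**Proof of Proposition 1.** Take $h_y=1$, so that every displacement is at most $\rho$. If $\rho<1$, each $X_k$ within distance $(1-\rho)/2$ of $X_i$ contributes at least $1-(1+\rho)^2/4>0$ to the denominator of $\widetilde W_{ij}$. The tiling argument of Lemma 1 bounds the column sums of $\widetilde W$, and hence its norm.

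If $\rho>1$, put one point at $-\rho/2$, $m$ points at $0$, and $m^2$ points at $\xi=(1+\rho)/2$. As $m\to\infty$, the first point moves to $o(1)$ and all the others move to $\xi+o(1)>1$.

If $\rho=1$, put one point at $-1/2$, $m$ points at $0$, $m^5$ points at $\xi=1-m^{-2}$, and $m^{10}$ points at $2\xi$. Here $m^{-2}\le K(\xi)\le2m^{-2}$. The first point moves to $o(1)$. The points at $0$ move to $1-O(m^{-2})$, where their total kernel weight at the origin is $O(1/m)$. All the remaining points move to $2-o(1)$.

In both cases the first point receives weight $1-o(1)$ in $m$ rows of $\widetilde W$. Therefore $\lambda_{M_X}\ge\{1-o(1)\}\sqrt m$. □
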